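# The Slowest Stable System: Sharp Transportation and Burn-in Constants under an Exponential Lyapunov Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an exponential Lyapunov condition can guarantee for a random dynamical system $x_{t+1}=F(x_t)+\xi_{t+1}$ on $\mathbb R^n$ with standard Gaussian noise. Among all measurable $F$ satisfying the condition with given constants, one explicit two-well system is exactly the slowest to forget its initial state, at every time, in both total variation and Wasserstein distance. For $n\ge3$ we then find the worst-case transport-entropy constant of a single trajectory up to a universal factor, and the worst-case variance and burn-in with their leading constants. For switched linear systems whose modes all have norm at most $\gamma<1$, the worst-case variance per sample of a 1-Lipschitz reward is asymptotic to $\sqrt{2\pi}\,(\gamma^2n)^{3/2}(1-\gamma^2)^{-1-n/2}$ as $\gamma^2n\to\infty$. For a linear system it is at most $(1-\gamma)^{-2}$.

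## 1 Introduction

**Motivation.** Naeem and Pajic (2022a) study how well empirical averages estimate the stationary mean of an unbounded reward. For a linear dynamical system (LDS) with $\|A\|_2\le\gamma$, they obtain concentration along one trajectory with the dimension-free constant $(1-\gamma)^{-2}$. For switched linear dynamical systems (SLDSs), they use an exponential Lyapunov condition to prove a transport-entropy (T-E) inequality for the stationary law. They observe that its constant depends on $\gamma$ much as in the linear case, and propose averaging independent runs after a short burn-in. They leave open a T-E inequality for the trajectory itself.

We prove such an inequality for additive Gaussian noise, together with a matching lower bound. The resemblance to linear systems extends neither to single trajectories nor to the burn-in. In the worst case both cost a factor exponential in the dimension, and we compute that factor.

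**Related work.** Djellout, Guillin and Wu (2004) prove trajectory T-E inequalities under Wasserstein contraction. Without contraction, Dedecker and Gouëzel (2015) treat separately bounded functionals of geometrically ergodic chains. For unbounded observables, Adamczak and Bednorz (2015) use regeneration, Wintenberger (2017) uses self-normalization, and Naeem and Pajic (2022b) assume hyperboundedness. These results do not identify the optimal dependence on dimension and stability margin.

Qin and Hobert (2021) test drift and minorization bounds against slow chains with the same parameters. We take the same viewpoint, but fix the noise and assume only the Lyapunov condition. Polyanskiy and Wu (2016) study a related extremal problem for Gaussian channels with an average power constraint, where memory need not decay geometrically.

We use the standard maximal reflection coupling; see Eberle and Majka (2019). The closest argument is that of Durmus, Eberle, Enfroy, Guillin and Monmarché (2021), who dominate the *distance* between two copies by a one-dimensional chain when $F$ is Lipschitz. We dominate the *larger of the two norms*. This needs no continuity of $F$, and the resulting bound is attained. Our concentration proof uses blocks of the length of the mixing time, as in Paulin (2015), and an exponential supermartingale of Bercu and Touati (2008).

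**Notation.** We write $\varphi_m$ for the density of $\mathcal N(m,I_n)$, $Z$ for a standard normal variable, and $\chi_n$ for the norm of an independent standard Gaussian vector in $\mathbb R^n$. We set $\operatorname{sg}(x)=1$ if $\langle x,e_1\rangle\ge0$, and $\operatorname{sg}(x)=-1$ otherwise. Total variation takes values in $[0,1]$. The metric $d$ is Euclidean, $\mathcal W_d$ is the Wasserstein distance of order one, and $d_{(N)}(x,y)=\sum_{t=1}^N\|x_t-y_t\|$. The letter $c$ denotes a positive universal constant that may change between occurrences, and $\asymp$ means equality up to universal factors.

### 1.1 Problem Statement

Consider the system
$$x_{t+1}=F(x_t)+\xi_{t+1},\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,I_n),$$
where $F$ is Borel. Let $P$ be its kernel and $\mu^N$ the law of $(x_1,\dots,x_N)$ given $x_0$. The exponential Lyapunov condition of Naeem and Pajic (2022a) is
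$$\int e^{\alpha\|y\|^2}P(x,dy)\le Ce^{\beta\|x\|^2}\quad\text{for all }x,\qquad 0<\beta<\alpha .$$
It forces $\alpha<1/2$, and its left side is then $(1-2\alpha)^{-n/2}\exp\big(\alpha\|F(x)\|^2/(1-2\alpha)\big)$. The condition is therefore equivalent to
$$\|F(x)\|\le h(\|x\|),\qquad h(u):=\sqrt{\gamma^2u^2+b^2},\tag{1}$$
with $\gamma^2=(1-2\alpha)\beta/\alpha$ and $b^2=\frac{1-2\alpha}{\alpha}\log\big(C(1-2\alpha)^{n/2}\big)$. Every pair $\gamma\in(0,1)$, $b\ge0$ arises in this way. Let $\mathfrak F$ be the class of maps satisfying (1), and put
$$\sigma^2=\frac1{1-\gamma^2},\qquad \kappa=\gamma^2n+b^2,\qquad H^2=\sigma^2\kappa .$$
With $h_t:=h(\|x_t\|)$, we have
$$\mathbb E[h_{t+1}^2\mid x_t]\le\gamma^2h_t^2+(1-\gamma^2)H^2 .\tag{2}$$
Balls are small sets, so Harris' theorem (Hairer and Mattingly, 2011) gives a unique invariant law $\mu$, and $\int h(\|x\|)^2\,d\mu\le H^2$. The natural set of initial states is thus the ball $\mathcal B=\{x:h(\|x\|)\le H\}$.

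We ask for the following worst cases over $F\in\mathfrak F$, initial states in $\mathcal B$, horizons $N\ge1$ and 1-Lipschitz rewards $r$.

- *Burn-in:* the supremum $\mathrm{TV}^*(t)$ of $\|P^t(x,\cdot)-P^t(x',\cdot)\|_{TV}$.
- *Variance:* the supremum $V^*$ of $\frac1N\operatorname{Var}\sum_{t=1}^Nr(x_t)$.
- *Transportation:* the least $C^*$ such that always $\mu^N\in\mathcal T_1^{d_{(N)}}(C^*N)$, as defined in Section 2.1.
- *Deviation:* the least value $K^*_{\rm sys}$ of $K_{\rm sys}$ such that always
$$\mu^N\Big[\Big|\frac1N\sum_{t=1}^Nr(x_t)-\mu(r)\Big|>\epsilon\Big]\le2\exp\Big(-\frac{N\epsilon^2}{K_{\rm sys}}\Big)\quad\text{for all }\epsilon>0 .\tag{3}$$

### 1.2 Contribution and Main Results

The answers involve one time scale $\tau$, defined in Section 2.1 and computed in Lemma 4. For $b=0$, $1/\tau$ is the normalized area of the two caps $\{|\theta_1|>\gamma\}$ of the unit sphere in $\mathbb R^{n+1}$.

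- **An exactly slowest system** (Theorem 2). In every dimension and at every time, the worst case in total variation and in Wasserstein distance is attained by
$$F_*(x)=\operatorname{sg}(x)\,h(\|x\|)\,e_1 .$$
- **Matching bounds for one trajectory** (Theorems 7 and 8). For all $n\ge3$, $\gamma\in(0,1)$ and $b\ge0$,
$$C^*\asymp K^*_{\rm sys}\asymp V^*\asymp1+\tau H^2 .$$
- **Leading constants** (Theorems 6 and 8). If $n\ge3$ and $\kappa\to\infty$, then $V^*\sim2\tau H^2$ and $\mathrm{TV}^*(\lfloor s\tau\rfloor)\to e^{-s}$ for every $s>0$.
- **Switched systems** (Corollary 9 and Proposition 10). For $b=0$, the lower bounds hold within SLDSs having finitely many modes, all of norm at most $\gamma$. The factor $(1-\gamma^2)^{-n/2}$ is necessary even for the reward $r(x)=\|x\|$.

**Outline of paper.** Section 2 compares every system in $\mathfrak F$ with a killed chain on the half-line and estimates the lifetime of that chain. Section 3 proves the upper and lower concentration bounds and applies them to SLDSs.

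## 2 Reducing Stable Systems to a Radial Chain via Reflection

### 2.1 Preliminaries

A law $\lambda$ satisfies $\mathcal T_1^d(C)$ if $\mathcal W_d(\lambda',\lambda)\le\sqrt{2C\,\mathrm{Ent}(\lambda'\|\lambda)}$ for all laws $\lambda'$. By Bobkov and Götze (1999), this holds if and only if $\int e^{s(\Phi-\lambda(\Phi))}d\lambda\le e^{Cs^2/2}$ for every real $s$ and every 1-Lipschitz $\Phi$. The standard Gaussian law satisfies $\mathcal T_1^d(1)$. In particular, an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

Let $K$ be the kernel of the *radial chain*
$$R_{t+1}=\|h(R_t)e_1+\xi_{t+1}\| .$$
Under $F_*$, the norms $\|x_t\|$ form such a chain. The update is $\gamma$-Lipschitz in $R_t$, so the chain converges in the Wasserstein distance of order two to a unique invariant law $\nu$. We have $K(h^2)=\gamma^2h^2+(1-\gamma^2)H^2$, and hence $\nu(h^2)=H^2$. Since $\|ae_1+\xi_1\|$ increases stochastically with $a\ge0$, $K$ preserves nondecreasing functions. All test functions below have at most polynomial growth.

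Writing $a=h(u)$, we split $K=Q+D$ into two nonnegative kernels:
$$Qf(u)=\int_{y_1>0}f(\|y\|)(\varphi_{ae_1}-\varphi_{-ae_1})\,dy,\qquad Df(u)=\int f(\|y\|)\min(\varphi_{ae_1},\varphi_{-ae_1})\,dy .$$
Thus $Q$ describes the radial chain with killing. Define
$$k(u):=D1(u)=\mathbb P(|Z|>h(u)),\qquad p:=\nu(k),\qquad \tau:=1/p .$$
Directly from the definition of $Q$, the kernel $P_*$ of $F_*$ satisfies
$$P_*\big[\operatorname{sg}(\cdot)f(\|\cdot\|)\big](x)=\operatorname{sg}(x)\,Qf(\|x\|).\tag{4}$$

### 2.2 The Slowest System

**Lemma 1.** *If $\|m'\|\le\|m\|\le h(u)$ and $f\ge0$ is nondecreasing, then*
$$\int f(\|y\|)(\varphi_m-\varphi_{m'})_+\,dy\le Qf(u).$$
*Consequently, $Q$ preserves nonnegative nondecreasing functions.*

*Proof.* Put $a_1=\|m\|$, $a_2=\|m'\|$ and $a=h(u)$. We may assume $a_1>0$. Let $y$ be uniform on a sphere centered at the origin, and set $X=\varphi_m(y)$ and $X'=\varphi_{m'}(y)$. Their marginal laws do not depend on the directions of $m$ and $m'$. Moreover,
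$$\mathbb E(X-X')_+=\int_0^\infty\mathbb P(X>v\ge X')\,dv\le\int_0^\infty\min\{\mathbb P(X>v),\mathbb P(X'\le v)\}\,dv .$$
Equality holds for $m=a_1e_1$ and $m'=-a_2e_1$, because both events are then upper level sets of $y_1$. It therefore suffices to treat this pair.

By the layer-cake formula, we may take $f$ to be the indicator of an upper half-line $J$. The integral then equals $\int_A(\varphi_{a_1e_1}-\varphi_{-a_2e_1})$, where
$$A=\{y:\ y_1>(a_1-a_2)/2,\ \|y\|\in J\}.$$
Since $a_1\ge a_2$, we have $A\subset\{y_1>0\}$, and so $A+ve_1\subset A$ for $v\ge0$. Hence $\int_A\varphi_{ve_1}$ is nondecreasing in $v\in\mathbb R$. The integral is therefore at most $\int_A(\varphi_{ae_1}-\varphi_{-ae_1})\le Qf(u)$.

For the last assertion, take $m=-m'=h(u')e_1$ with $u'\le u$. ∎

**Theorem 2.** *Let $n\ge1$, $F\in\mathfrak F$ and $\|x_0\|,\|x_0'\|\le u$. The trajectories from $x_0$ and $x_0'$ can be coupled so that, for all $t\ge0$,*
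$$\mathbb P(x_t\ne x'_t)\le Q^t1(u),\qquad \mathbb E\|x_{t+1}-x'_{t+1}\|\le2Q^th(u).$$
*For $F_*$ and $x_0=-x_0'=ue_1$ with $u>0$, both bounds are attained:*
$$\|P_*^t(x_0,\cdot)-P_*^t(x_0',\cdot)\|_{TV}=Q^t1(u),\qquad \mathcal W_d\big(P_*^{t+1}(x_0,\cdot),P_*^{t+1}(x_0',\cdot)\big)=2Q^th(u).$$

*Proof.* Given $m=F(x_t)$ and $m'=F(x_t')$, draw $Y\sim\mathcal N(m,I_n)$. With probability $\min\{1,\varphi_{m'}(Y)/\varphi_m(Y)\}$, put $Y'=Y$. Otherwise let $Y'$ be the reflection of $Y$ in the hyperplane bisecting $m$ and $m'$. The reflection exchanges $\varphi_m$ and $\varphi_{m'}$, so $Y'\sim\mathcal N(m',I_n)$. Set $(x_{t+1},x'_{t+1})=(Y,Y')$. Trajectories that meet stay together.

Always $Y-Y'=\eta(m-m')$ for some random $\eta\ge0$. Hence
$$\mathbb E\|Y-Y'\|=\|\mathbb E(Y-Y')\|=\|m-m'\|.\tag{5}$$
When $Y\ne Y'$, their midpoint lies on the bisecting hyperplane, so
$$\|Y\|^2-\|Y'\|^2=\eta\,(\|m\|^2-\|m'\|^2).$$
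Thus the coupling preserves the order of the norms. Suppose, by symmetry, that $\|m\|\ge\|m'\|$. On $\{Y\neq Y'\}$ the larger norm is $\|Y\|$, and $Y$ has sub-probability density $(\varphi_m-\varphi_{m'})_+$.

Let $\rho_t=\max(\|x_t\|,\|x'_t\|)$. For nondecreasing $f\ge0$, Lemma 1 gives
$$\mathbb E\big[f(\rho_{t+1})\mathbf 1_{x_{t+1}\ne x'_{t+1}}\mid x_t,x'_t\big]\le Qf(\rho_t)\mathbf 1_{x_t\ne x'_t}.$$
As $Qf$ is again nonnegative and nondecreasing, iteration yields $\mathbb E[f(\rho_t)\mathbf 1_{x_t\ne x'_t}]\le Q^tf(u)$. The choice $f=1$ gives the first bound. The choice $f=h$, together with (5) and $\|m-m'\|\le2h(\rho_t)\mathbf 1_{x_t\ne x'_t}$, gives the second.

Finally, start $F_*$ at $\pm ue_1$. By (4), $\mathbb E\operatorname{sg}(x_t)=\pm Q^t1(u)$ and $\mathbb E\langle x_{t+1},e_1\rangle=\pm Q^th(u)$. These two test functions give the matching lower bounds. ∎

**Remark.** For $n=1$ and $b=0$, we have $F_*(x)=\gamma x$, so the slowest system is linear. In higher dimensions, $F_*$ uses the noise energy of all $n$ coordinates to protect a single sign.

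### 2.3 Lifetime of the Radial Chain and Sharp Burn-in

From now on $n\ge3$. We first show that survival favors large radii.

**Lemma 3.** *For nondecreasing $f$,*
$$k\cdot\mathbb Ef(\chi_{n-1})\le Df\le k\cdot Kf .\tag{6}$$
*If also $f\ge0$, then for every initial law $\lambda$,*
$$\lambda Q^tf\ge(\lambda K^tf)\prod_{j<t}(1-\lambda K^jk).\tag{7}$$

*Proof.* Under the probability density proportional to $\min(\varphi_{ae_1},\varphi_{-ae_1})$, the coordinates are independent and the last $n-1$ are standard normal. This gives the first inequality in (6). The density of $|y_1|$ relative to that of $|a+Z|$ is proportional to $(1+e^{2av})^{-1}$, which is nonincreasing in $v$. Thus $|y_1|$ is stochastically smaller than $|a+Z|$, which gives the second.

For (7), put $g=Q^{t-1}f$. By (6), $Qg\ge(1-k)Kg$. Both factors are nondecreasing, so Chebyshev's association inequality gives $\lambda Qg\ge(1-\lambda k)\,(\lambda K)g$. Induction on $t$, with $\lambda K$ in place of $\lambda$, completes the proof. ∎

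Put $\sigma_j^2=\sum_{i<j}\gamma^{2i}$. For $s\ge1$ and $j\ge0$, define
$$q_j=1+s\gamma^2\sigma_j^2,\qquad s_j=\frac{s\gamma^{2j}}{q_j},\qquad L_j=q_j^{-n/2}\exp\Big(-\frac{b^2}2\sum_{i=0}^js_i\Big).$$
The sequence $L_j$ decreases to a limit $L_\infty$. Let $\mathbb E_s$ denote expectation over $s=1/\sin^2\Theta$, with $\Theta$ uniform on $(0,\pi/2)$.

**Lemma 4.** *We have*
$$K^jk(u)=\mathbb E_s\big[L_je^{-\gamma^2s_ju^2/2}\big],\qquad p=\mathbb E_sL_\infty .\tag{8}$$
*With $I=n\log\sigma+\frac{b^2}2\sum_{i\ge0}\gamma^{2i}/\sigma_{i+1}^2$,*
$$\sigma^2e^{\kappa/6}\le e^I\le\tau\le6\sqrt{1+I}\;e^I .\tag{9}$$

*Proof.* Craig's (1991) formula states that $\mathbb P(|Z|>a)=\mathbb E_se^{-sa^2/2}$ for $a\ge0$. A Gaussian integration gives, for $v\ge0$,
$$K\big(e^{-vh^2/2}\big)=(1+\gamma^2v)^{-n/2}e^{-vb^2/2}\exp\Big(-\frac{\gamma^2v}{1+\gamma^2v}\,\frac{h^2}2\Big).$$
Since $1+\gamma^2s_j=q_{j+1}/q_j$ and $s_{j+1}=\gamma^2s_j/(1+\gamma^2s_j)$, induction gives $K^j(e^{-sh^2/2})(u)=L_je^{-\gamma^2s_ju^2/2}$. Letting $j\to\infty$ shows that $L_\infty=\nu(e^{-sh^2/2})$. This proves (8).

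At $s=1$ we have $L_\infty=e^{-I}$. By Jensen's inequality and monotonicity, $e^{-sI}\le L_\infty\le e^{-I}$ for $s\ge1$. For $\varepsilon\le1$, the event $\{s\le1+\varepsilon\}$ has probability $\frac2\pi\arctan\sqrt\varepsilon\ge\sqrt\varepsilon/2$. Taking $\varepsilon=1/(1+I)$ gives the two bounds on $\tau$. Finally, $\sigma^2\ge e^{\gamma^2}$ and $n-2\ge n/3$, so $e^I\ge\sigma^ne^{b^2/2}\ge\sigma^2e^{\kappa/6}$. ∎

Write $\delta=e^{-\kappa/25}$. By (9),
$$\sigma^2+\sigma H=\sigma^2(1+\sqrt\kappa)\le c\delta\tau .\tag{10}$$

**Lemma 5.** *For all $u\ge0$,*
$$\sum_{j\ge1}\big(K^jk(0)-p\big)\le c\delta,\tag{11}$$
$$\sum_{t\ge0}Q^t1(u)\le(1+c\delta)\tau+c\sigma h(u),\tag{12}$$
$$\sum_{t\ge0}Q^th(u)\le\tau\big[H+c\delta\,(H+h(u))\big].\tag{13}$$
*The terms in (11) are nonnegative.*

*Proof.* For $j\ge1$ we have
$$s_j\le\gamma^{2j-2}/\sigma_j^2,\qquad \sigma_j^2\ge j\gamma^{j-1},\qquad \sigma_j^2\ge\sigma^2(1-e^{-j/\sigma^2})\ge\tfrac12\min(j,\sigma^2).$$
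The middle bound is the AM-GM inequality. The last bound and $\sum_{j\ge1}\gamma^{j-1}\le2\sigma^2$ imply
$$\sum_{j\ge1}\gamma^{j-1}\sigma_j^{-5/2}\le c,\qquad\sum_{j\ge1}\gamma^{j-1}\sigma_j^{-1}\le c\sigma .\tag{14}$$

*Proof of (11).* Nonnegativity follows from (8). Since $q_j\ge\sigma_{j+1}^2\ge\max(\sigma_j^2,e^{\gamma^2/2})$ and $n-5/2\ge n/6$, we have $L_j\le\sigma_j^{-5/2}e^{-\kappa/24}$. Also
$$L_j-L_{j+1}\le L_j\log(L_j/L_{j+1})\le\tfrac12\kappa s_jL_j,\qquad js_j\le\gamma^{j-1}.$$
Therefore
$$\sum_{j\ge1}(L_j-L_\infty)=\sum_{j\ge1}j(L_j-L_{j+1})\le c\kappa e^{-\kappa/24}\le c\delta .$$
Taking $\mathbb E_s$ gives (11).

*Proof of (12).* By (8) and $1-e^{-v^2/2}\le v$, for $j\ge1$,
$$p-K^jk(0)\le p-K^jk(u)\le p\,h(u)\,\gamma^{j-1}/\sigma_j .$$
Hence $w=\sum_{j\ge0}(p-K^jk)$ converges absolutely. It is nondecreasing, grows at most linearly, and satisfies $w-Kw=p-k$.

Put $f=1+w-\mathbb Ew(\chi_{n-1})$. By (6), $Df\ge k$, and so
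$$f-Qf=(w-Kw)+Df\ge p .$$
Telescoping gives $p\sum_{t<T}Q^t1\le f-Q^Tf\le f+|f(0)|\,Q^T1$. Thus the series converges, $Q^T1\to0$, and $\sum_tQ^t1\le\tau f$.

By (11) and (14),
$$f(u)\le1+\mathbb Ek(\chi_{n-1})+\sum_{j\ge1}\big(K^jk(0)-K^jk(u)\big)\le1+c\delta+cp\sigma h(u).$$
Here we used $\mathbb Ek(\chi_{n-1})\le e^{-b^2/2}(1+\gamma^2)^{-(n-1)/2}\le\delta$. This proves (12).

*Proof of (13).* The function $\psi(v)=\int_0^v(\sqrt z+H)^{-1}dz$ is concave, and $g=\psi(h^2)$ satisfies $0\le g\le2h$. By concavity,
$$Qg\le Kg\le g+\frac{K(h^2)-h^2}{h+H}=g-\frac{h-H}{\sigma^2}.$$
Telescoping gives $\sum_tQ^th\le H\sum_tQ^t1+2\sigma^2h$. Now apply (12) and (10). ∎

**Theorem 6.** *For all $t\ge1$, $\mathrm{TV}^*(t)\le c\tau/t$. If $(n,\gamma,b)$ vary so that $\kappa\to\infty$, then $\mathrm{TV}^*(\lfloor s\tau\rfloor)\to e^{-s}$ for every $s>0$.*

*Proof.* Let $\bar u$ be the radius of $\mathcal B$, so that $h(\bar u)=H$. By Theorem 2, $\mathrm{TV}^*(t)=Q^t1(\bar u)$, which is nonincreasing in $t$. By (12) and (10), $\sum_t\mathrm{TV}^*(t)\le(1+c\delta)\tau$. This gives the first claim.

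By (11) and $k(\bar u)\le e^{-H^2/2}\le\delta$, we have $\sum_{j\ge0}(K^jk(\bar u)-p)_+\le c\delta$. For large $\kappa$ we have $p\le1/2$, so (7) gives $\mathrm{TV}^*(t)\ge(1-c\delta)(1-p)^t$. Comparison with the bound on the sum yields
$$\sum_{t\ge0}\big|\mathrm{TV}^*(t)-(1-p)^t\big|\le c\delta\tau .$$
Thus the monotone functions $s\mapsto\mathrm{TV}^*(\lfloor s\tau\rfloor)$ converge in $L^1(0,\infty)$ to the continuous function $e^{-s}$. They therefore converge at every $s>0$. ∎

## 3 Concentration from a Single Trajectory: The Worst Case

The upper bound below requires neither contraction nor reversibility.

**Theorem 7.** *Let $n\ge3$, $F\in\mathfrak F$, $x_0\in\mathbb R^n$ and $H_0=\max\{H,h(\|x_0\|)\}$. For every $N$,*
$$\mu^N\in\mathcal T_1^{d_{(N)}}\big(cN(1+\tau H_0^2)\big).$$
*Moreover, (3) holds for every 1-Lipschitz $r$ with $K_{\rm sys}=c(1+\tau H_0^2)$.*

*Proof.* Let $\Phi$ be 1-Lipschitz for $d_{(N)}$. Put $\ell=\min(N,\lceil\tau\rceil)$, $B=\lceil N/\ell\rceil$ and $t_j=\min(j\ell,N)$. Let $\mathbb E_j$ denote conditional expectation given the trajectory up to time $t_j$.

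*Step 1: two martingales.* Let $(z_t)$ be an independent trajectory started at $0$. For a block $y$ of length $t_j-t_{j-1}$, define
$$\Psi_j(y)=\mathbb E_z\,\Phi(x_1,\dots,x_{t_{j-1}},y,z_1,\dots,z_{N-t_j}).$$
Set $G_j=\Psi_j(\xi_{t_{j-1}+1},\dots,\xi_{t_j})$ and $U_j=\mathbb E_j\Phi-G_j$. Then $\Phi-\mathbb E\Phi=M'+M$, where
$$M'=\sum_{j=1}^B(G_j-\mathbb E_{j-1}G_j),\qquad M=\sum_{j=1}^B\Delta_j,\qquad\Delta_j=U_j-\mathbb E_{j-1}U_j .$$
The function $\Psi_j$ is $\sqrt{t_j-t_{j-1}}$-Lipschitz for the Euclidean norm. Gaussian concentration in each block gives $\mathbb Ee^{sM'}\le e^{s^2N/2}$.

To bound $U_j$, first replace the future started at $x_{t_j}$ by the future started at $0$, using Theorem 2 and (13). Then replace each $x_{t+1}$ in the block by $\xi_{t+1}$, at cost at most $h_t$. Since $\ell\ge\tau$ whenever $B>1$,
$$|U_j|\le c\ell\,(H+h_{t_j})\mathbf 1_{j<B}+\sum_{t_{j-1}\le t<t_j}h_t .$$
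By (2), it follows that $\mathbb E_{j-1}U_j^2\le c\ell^2(H^2+h_{t_{j-1}}^2)$. Hence, for a universal constant $c_1$,
$$\Gamma:=\sum_{j=1}^B\big(\Delta_j^2+\mathbb E_{j-1}\Delta_j^2\big)\le\sum_{j=1}^B\big(2U_j^2+3\mathbb E_{j-1}U_j^2\big)\le c_1\ell^2\Big[BH^2+\sum_{t=0}^{N-1}\big(\ell^{-1}+\mathbf 1_{\ell\mid t}\big)h_t^2\Big].$$

*Step 2: an exponential moment of $\Gamma$.* Put
$$v=24c_1\ell^2H_0^2,\qquad w_t=\frac{\ell^{-1}+\mathbf 1_{\ell\mid t}}{24H_0^2},\qquad\theta_t=\sum_{i=t}^{N-1}\gamma^{i-t}w_i .$$
Any $\ell$ consecutive weights sum to at most $1/(12H_0^2)$. Either $\ell=N$, or $\ell\ge\tau\ge\sigma^2$ and thus $\gamma^\ell\le e^{-1/2}$. In both cases $\theta_t\le1/(4H_0^2)\le1/(4\gamma^2\sigma^2)$.

For $0\le\theta\le1/(4\gamma^2\sigma^2)$ we have $1-2\theta\gamma^2\ge(1+\gamma^2)/2\ge\max(\gamma,1/2)$. Therefore
$$\mathbb E\big[e^{\theta h_{t+1}^2}\mid x_t\big]=\frac{e^{\theta b^2}}{(1-2\theta\gamma^2)^{n/2}}\exp\Big(\frac{\theta\gamma^2\|F(x_t)\|^2}{1-2\theta\gamma^2}\Big)\le\exp\big(2\kappa\theta+\gamma\theta h_t^2\big).$$
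Apply this backwards in time, using $\theta_t=w_t+\gamma\theta_{t+1}$ and $\sum_t\theta_t\le2\sigma^2\sum_tw_t$. We obtain
$$\mathbb E\exp\Big(\sum_tw_th_t^2\Big)\le\exp\Big(\theta_0h_0^2+2\kappa\sum_t\theta_t\Big)\le\exp\Big(5H_0^2\sum_tw_t\Big)\le e^{5B/12}.$$
Since $\Gamma/v\le B/24+\sum_tw_th_t^2$, we conclude that $\mathbb Ee^{\Gamma/v}\le e^B$.

*Step 3: the T-E inequality.* The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. Applied to each $s\Delta_j$, it gives $\mathbb Ee^{sM-s^2\Gamma/2}\le1$ for all real $s$.

If $2s^2v\le1$, the Cauchy-Schwarz and Jensen inequalities give
$$\mathbb Ee^{sM}\le\big(\mathbb Ee^{2s^2\Gamma}\big)^{1/2}\le e^{s^2vB}.$$
If $2s^2v>1$, then $sM\le|s|\sqrt{B\Gamma}\le\Gamma/v+s^2vB/4$ gives $\mathbb Ee^{sM}\le e^{3s^2vB}$.

As $\ell\le2\tau$ and $\ell B\le2N$, we have $vB\le c\tau H_0^2N$. Combining $M$ and $M'$ by Cauchy-Schwarz and applying the Bobkov-Götze criterion proves the T-E inequality.

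*Step 4: centering at $\mu(r)$.* Couple the trajectory with a stationary one. Theorem 2 and (13) bound the bias of the empirical average by $c\tau H_0/N$. The bias is also at most $2H_0$, because
$$|P^tr(x_0)-\mu(r)|\le\mathbb E\|F(x_{t-1})\|+\mu(\|F\|)\le2H_0 .$$
So it is at most $\epsilon_0:=cH_0\sqrt{\tau/N}$. For $\epsilon\ge2\epsilon_0$, (3) follows from concentration about the mean at level $\epsilon/2$. For $\epsilon<2\epsilon_0$, its right side exceeds one once the universal constant is large enough. ∎

For $n=1,2$, one can append coordinates on which $F$ vanishes. Theorem 7 then holds with the constants of dimension three.

We now show that Theorem 7 cannot be improved, even for a linear reward.

**Theorem 8.** *For $n\ge3$,*
$$1+(2\tau-1)\Big(1-\frac{\gamma^2}\kappa\Big)H^2\le V^*\le1+H^2+2(1+c\delta)\,\tau H\sqrt{1+H^2}.$$
*Consequently $C^*\asymp K_{\rm sys}^*\asymp V^*\asymp1+\tau H^2$, and $V^*\sim2\tau H^2$ as $\kappa\to\infty$.*

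*Proof.* *Lower bound.* Take $F=F_*$, $x_0=0$ and $r(x)=\langle x,e_1\rangle$. With $y_t=\operatorname{sg}(x_t)h_t$ and $\zeta_t=\langle\xi_t,e_1\rangle$,
$$\sum_{t=1}^Nr(x_t)=\sum_{t=1}^N\zeta_t+\sum_{t=0}^{N-1}y_t .$$
For $i\le t$, (4) gives
$$\mathbb E[y_t\mid x_0,\dots,x_i]=\operatorname{sg}(x_i)\,Q^{t-i}h(\|x_i\|).\tag{15}$$
Taking $i=0$ and using (13), we see that the mean of the sum is bounded in $N$.

The right side of (15) is nondecreasing in the first coordinate of $x_i$. Hence $\mathbb E\zeta_iy_t\ge0$ for $1\le i\le t$, while $\mathbb E\zeta_iy_t=0$ for $i>t$. Also $\mathbb Ey_ty_{t+j}=K^t(h\,Q^jh)(0)$, and the function $h\,Q^jh$ is continuous and nonnegative. Weak convergence to $\nu$ and Fatou's lemma give
$$V^*\ge1+\sum_{j\in\mathbb Z}\nu\big(h\,Q^{|j|}h\big).$$
By the association inequality and (7),
$$\nu(h\,Q^jh)\ge\nu(h)\,\nu Q^jh\ge\nu(h)^2(1-p)^j .$$
Thus $V^*\ge1+(2\tau-1)\nu(h)^2$. Finally, $R_t$ is a $\sigma$-Lipschitz function of $(\xi_1,\dots,\xi_t)$, and $h$ is $\gamma$-Lipschitz. So $\operatorname{Var}_\nu h\le\gamma^2\sigma^2$, and $\nu(h)^2\ge(1-\gamma^2/\kappa)H^2$.

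*Upper bound.* Let $F\in\mathfrak F$ and $x_0\in\mathcal B$, so that $\mathbb Eh_t^2\le H^2$ for all $t$. Given $x_{t-1}$, the variable $r(x_t)$ has variance at most one, and its mean is a 1-Lipschitz function of $F(x_{t-1})$. Hence $\operatorname{Var}r(x_t)\le1+H^2$.

Put $g_t=\sum_{j=1}^{N-t}P^jr$. By Theorem 2 and (13),
$$g_t(x)-g_t(x')\le A(x)+A(x'),\qquad A(x):=\tau\big[H+c\delta(H+h(\|x\|))\big].$$
Thus $\sup(g_t-A)\le\inf(g_t+A)$, so $g_t$ differs from some constant by at most $A$. It follows that $g_t(x_t)$ has standard deviation at most $(1+c\delta)\tau H$. The upper bound now follows by applying Cauchy-Schwarz in
$$\operatorname{Var}\sum_{t=1}^Nr(x_t)=\sum_{t=1}^N\Big[\operatorname{Var}r(x_t)+2\operatorname{Cov}\big(r(x_t),g_t(x_t)\big)\Big].$$

*Consequences.* Since $\gamma^2/\kappa\le1/3$, we have $V^*\ge1+\frac23\tau H^2$. The Bobkov-Götze criterion gives $C^*\ge V^*$, and integrating (3) gives $2K^*_{\rm sys}\ge V^*$. Theorem 7 supplies the matching upper bounds. When $\kappa\to\infty$, both $H$ and $\tau$ tend to infinity, which gives $V^*\sim2\tau H^2$. ∎

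### 3.1 Application to Lower Bounds for SLDSs

**Model specifications.** Let $F(x)=A_jx$ on the cells $\mathcal M_j$ of a finite Borel partition of $\mathbb R^n$, with $\|A_j\|_2\le\gamma$ for every $j$. These systems satisfy the stability hypothesis of Naeem and Pajic (2022a), and they lie in $\mathfrak F$ with $b=0$. That hypothesis also allows modes of norm up to $L$ inside a ball of radius $\varrho$; Theorem 7 covers those systems with $b=L\varrho$.

**Corollary 9.** *Let $n\ge3$ and $b=0$. Restricting the suprema to these SLDSs, even with polyhedral cones as cells, leaves $\mathrm{TV}^*(t)$ and $V^*$ unchanged. Their worst-case transportation and deviation constants are of order*
$$1+\gamma^2n\,(1+\gamma\sqrt n)\,(1-\gamma^2)^{-1-n/2}.$$
*As $\gamma^2n\to\infty$,*
$$\tau\sim\gamma\sqrt{\frac{\pi n}2}\,(1-\gamma^2)^{-n/2},\qquad V^*\sim\sqrt{2\pi}\,(\gamma^2n)^{3/2}(1-\gamma^2)^{-1-n/2}.\tag{16}$$

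*Proof.* For a finite set $\mathcal S$ of unit vectors, let
$$F_{\mathcal S}(x)=\gamma\operatorname{sg}(x)\max_{v\in\mathcal S}\langle v,x\rangle\,e_1 .$$
This is an SLDS with modes $\pm\gamma e_1v^{\top}$. Its cells are polyhedral cones, with ties broken in a fixed order. As $\mathcal S$ becomes dense in the sphere, $F_{\mathcal S}\to F_*$ pointwise. For fixed $N$ and $x_0$, the trajectory densities then converge pointwise, and hence in total variation by Scheffé's lemma. Since $\|x_t\|\le\|x_0\|+\sum_{i\le t}\|\xi_i\|$, variances of Lipschitz functionals converge as well. This proves the first assertion. By Theorems 7 and 8, the two constants are therefore of order $1+\tau H^2$, where $H^2=\gamma^2n\sigma^2$.

It remains to evaluate $\tau$. For $b=0$ the radial chain has the law of the norm of the LDS with $A=\gamma I_n$. So $\nu$ is the law of $\sigma\chi_n$, and
$$p=\mathbb P(|Z|>\gamma\sigma\chi_n)=\mathbb P\big(Z^2>\gamma^2(Z^2+\chi_n^2)\big).$$
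This is the area of the two caps described in Section 1.2. Let $\mathsf m(a)=e^{a^2/2}\mathbb P(|Z|>a)$. Since $1+\gamma^2\sigma^2=\sigma^2$, rescaling the Gaussian integral gives
$$p=\sigma^{-n}\,\mathbb E\,\mathsf m(\gamma\chi_n).$$
The standard Mills ratio bounds give $\mathsf m(a)\asymp1/(1+a)$ and $a\,\mathsf m(a)\to\sqrt{2/\pi}$ as $a\to\infty$. Moreover, $\mathbb E\chi_n\le\sqrt n$, $\mathbb E[n/\chi_n^2]\le3$, and $\chi_n/\sqrt n\to1$ in probability. Hence $\tau\asymp(1+\gamma\sqrt n)\sigma^n$, and (16) follows. ∎

**Remark.** For $F_*$, a one-step minorization on a set containing $\mathcal B$ has mass at most $\mathbb P(|Z|>H)\le e^{-H^2/2}$. For $b=0$, the drift and minorization argument used by Naeem and Pajic therefore gives a time scale of at least $\exp\big(\gamma^2n/(2(1-\gamma^2))\big)$. In fixed dimension, the true worst-case scale $\tau$ is only polynomial in $1/(1-\gamma)$.

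### 3.2 The Reward $\|x\|$ and its Consequences for Sampling

Naeem and Pajic's main example is $r(x)=\|x\|$. This reward does not distinguish the two wells of $F_*$, but a slight asymmetry between the wells is enough.

**Proposition 10.** *Fix $\gamma\in(0,1)$. For all large $n$, there are an SLDS as in Corollary 9 and a horizon $N$ such that, from $x_0=0$,*
$$\frac1N\operatorname{Var}\sum_{t=1}^N\|x_t\|\ge\frac{c\,\sigma^2\tau}n .$$
*Hence the worst-case constant in (3) for $r(x)=\|x\|$ is $(1-\gamma^2)^{-n/2}$ up to factors polynomial in $n$.*

*Proof.* Let $\gamma_+=\gamma$, and define $\gamma_->0$ by $1-\gamma_-^2=(1+1/n)(1-\gamma^2)$. Write $\sigma_\pm$ and $p_\pm$ for the corresponding parameters. By (16), $p_-/p_+\to\sqrt e<2$. Take
$$F(x)=\gamma_{\operatorname{sg}(x)}\operatorname{sg}(x)\|x\|\,e_1,\qquad N=\lfloor\tau/4\rfloor .$$
By the approximation in Corollary 9, it suffices to treat this $F$.

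The sign of $x_1=\xi_1$ is uniform and independent of its norm. Given the sign $\pm$, run $F_*$ with gain $\gamma_\pm$ from $x_1$, using the same noise. The norms of this auxiliary trajectory form the radial chain with gain $\gamma_\pm$ started at $R_0=0$. The two trajectories agree until the first sign change.

From radius $u$, the sign changes with probability $k(u)/2$. By (11), applied with gain $\gamma_\pm$, the probability of a change by time $N$ is at most $Np_\pm/2+o(1)\le1/4+o(1)$.

The average of the radial chain has mean $\sigma_\pm\mathbb E\chi_n+O_\gamma(\sqrt n/N)$. It is a $1/((1-\gamma)\sqrt N)$-Lipschitz function of the noise, so its variance is $O_\gamma(1/N)$. Since $N$ grows exponentially in $n$, the average $\frac1N\sum_t\|x_t\|$ lies within $o(n^{-1/2})$ of $\sigma_+\mathbb E\chi_n$ with probability at least $3/8-o(1)$. The same holds for $\sigma_-\mathbb E\chi_n$.

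These two values differ by $(1+o(1))\,\sigma/(2\sqrt n)$, so the average has variance at least $c\sigma^2/n$. Multiplying by $N$ gives the stated bound. The last assertion follows by integrating (3) for the lower bound, and from Theorem 7 for the upper bound. ∎

## 4 Conclusion and discussion

For additive Gaussian noise, *the exponential Lyapunov condition suffices for concentration along a single trajectory*. For $n\ge3$, the best constant it can guarantee is of order $1+\tau H^2$.

*Switching changes the dependence on both dimension and stability margin.* For fixed $\gamma$, the worst-case constant is exponential in $n$. For fixed $n\ge3$ and $\gamma\to1$, it grows like $(1-\gamma)^{-1-n/2}$, against $(1-\gamma)^{-2}$ for an LDS. Independent runs do not remove the exponential cost of reaching stationarity, since by Theorem 6 each may need a burn-in of order $\tau$.

Three questions remain. Our lower bounds place no restriction on the number of modes, and we have not determined the sharp constant when that number is fixed. For the reward $\|x\|$, our bounds differ by a polynomial in $n$. Finally, we know $C^*$ only up to a universal factor, and we do not know whether $C^*\sim V^*$ as $\kappa\to\infty$.

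## References

- R. Adamczak and W. Bednorz. Exponential concentration inequalities for additive functionals of Markov chains. *ESAIM Probab. Stat.*, 2015.
- B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
- S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *IEEE MILCOM*, 1991.
- J. Dedecker and S. Gouëzel. Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.*, 2015.
- H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.*, 2004.
- A. Durmus, A. Eberle, A. Enfroy, A. Guillin and P. Monmarché. Discrete sticky couplings of functional autoregressive processes. arXiv:2104.06771, 2021.
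- A. Eberle and M. B. Majka. Quantitative contraction rates for Markov chains on general state spaces. *Electron. J. Probab.*, 2019.
- M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- M. A. Naeem and M. Pajic. Transportation-inequalities, Lyapunov stability and sampling for dynamical systems on continuous state space. arXiv:2205.12448, 2022a.
- M. A. Naeem and M. Pajic. Concentration phenomenon for random dynamical systems: an operator theoretic approach. arXiv:2212.03670, 2022b.
- D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 2015.
- Y. Polyanskiy and Y. Wu. Dissipation of information in channels with input constraints. *IEEE Trans. Inform. Theory*, 2016.
- Q. Qin and J. P. Hobert. On the limitations of single-step drift and minorization in Markov chain convergence analysis. *Ann. Appl. Probab.*, 2021.
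- O. Wintenberger. Exponential inequalities for unbounded functions of geometrically ergodic Markov chains: applications to quantitative error bounds for regenerative Metropolis algorithms. *Statistics*, 2017.
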